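# *Research Note*

Claude

*Autonomous unpublished manuscript*

## Finding a Hidden Path Costs Exponentially More Width than Finding a Tree, Unless NP = RP

**Abstract**

A distribution over binary variables is a hidden Markov model with $w$ states, but the order of the variables is unknown. How wide a model must an efficient algorithm settle for? I show that for every fixed $w\ge 4000$ it is NP-hard to find an order of width at most $2^{w/311}$, where width is measured by matrix rank. The same gap holds for learning from data with maximum likelihood, minimum description length and Bayesian scores. The bound on width is tight up to the constant in the exponent: for every fixed $w$, a randomized polynomial-time algorithm with exact access to the generating polynomial finds an order of width at most $2^{w-1}$. With the same access, a tree of width at most $w^3$ can be found. The models of both algorithms may have negative parameters.

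## 1. Introduction

A path is the natural structure for variables that lie along a line, such as markers on a chromosome. When their positions are unknown, the order must be learned. Meek (2001) proved that selecting the best path is NP-hard, although the best tree can be computed efficiently (Chow & Liu, 1968). He concluded that shrinking a class of models can create hardness. His theorem concerns exact optimization, and his models have no hidden variables.

Hidden states allow one to measure the size of this effect, since a poor order can be compensated for by a wider model. Suppose that some order represents the distribution exactly with $w$ states. What width can be reached in polynomial time, and how much is saved by accepting a tree?

The ordering problem is shared by hidden Markov models, tensor trains, ordered binary decision diagrams (OBDDs) and read-once oblivious algebraic branching programs (ROABPs). Minimizing the size of an OBDD is NP-hard (Bollig & Wegener, 1996), even within any constant factor (Sieling, 2002). Bhargava, Dutta, Ghosh & Tengse (2024) proved that minimizing ROABP width is NP-hard and gave algorithms for generic instances. Ramya & Shastri (2025) proved NP-hardness within any constant factor for inputs given by circuits. In these reductions the optimum grows with the input, so they leave room for an exact algorithm that is polynomial for each fixed $w$. For trees, de Colnet & Szeider (2026) minimize width on a given tree and leave the choice of tree aside.

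In this note, I show that the width attainable for paths in polynomial time, for fixed $w$ and with exact access to the distribution, is $2^{\Theta(w)}$ unless NP = RP. Theorem 1 is the lower bound and Theorem 2 is the upper bound. I know of no published hardness result for this problem at fixed width, even for exact optimization. For comparison, Theorem 3 shows that a tree of polynomial width can be found for the same distributions.

## 2. Hidden Path Models

Let $P$ be a distribution on $\{0,1\}^V$, where $|V|=n$, and let $\pi$ be an order of $V$. An *$s$-state hidden path model* in the order $\pi$ has the form

$$P(x)=\sum_{h}\prod_{i=1}^n P_i(x_{\pi(i)},h_i\mid h_{i-1}),$$

where $h_1,\ldots,h_{n-1}\in\{1,\ldots,s\}$ and $h_0=h_n=1$. This includes $s$-state hidden Markov models with position-dependent parameters. Any layered automaton with nonnegative weights and at most $s$ states per layer gives such a model after normalization. One multiplies each transition weight by the total weight of the continuations after it, and divides by the total weight of the continuations from its starting state.

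For $S\subseteq V$, arrange the values of $P$ in a matrix with a row for each assignment to $S$ and a column for each assignment to $V\setminus S$. The *rank* $r(S)$ is the rank of this matrix. The *width of an order* is the largest rank of one of its prefixes.

An order with an $s$-state model has width at most $s$. Conversely, width at most $s$ gives a representation of the displayed form with real, possibly negative, factors (Nisan, 1991). Such a representation is a tensor train, or ROABP.

The *width of a rooted binary tree* with leaf set $V$ is the largest rank of the set of leaves below a node. It plays the same role for tree tensor networks (Grasedyck, 2010). For $s\ge2$, an order of width at most $s$ is a special case of a tree of width at most $s$.

A *structure* is a pair $(\pi,s)$. It has $d\le 2ns^2$ free parameters. I use the three scores considered by Meek, for a data set of $N$ cases:

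- The maximum likelihood score $Score_{ML}$ is the largest log likelihood over the parameters.
- The minimum description length score is $Score_{ML}-\frac d2\log N$.
- The Bayesian score is the log marginal likelihood, with independent uniform priors on the conditional distributions $P_i(\cdot\mid h)$.

Logarithms are natural. Each of the three scores satisfies

$$Score_{ML}-d\log(N+1)\le Score\le Score_{ML}.\tag{1}$$

Only the Bayesian lower bound needs proof. Consider a conditional distribution with $k$ outcomes and counts $N_1,\ldots,N_k$ summing to $M\le N$. The prior mean of $\prod\theta_j^{N_j}$ is

$$\binom{M+k-1}{k-1}^{-1}\binom{M}{N_1,\ldots,N_k}^{-1},$$

which is at least $(N+1)^{-(k-1)}\prod\theta_j^{N_j}$ for every $\theta$. Multiplying these inequalities and summing over the hidden states proves (1).

## 3. NP-Hardness of Finding Narrow Paths

In this section, $w$ is a constant and the decision problem is as follows.

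> The narrow path problem: Given a distribution $P$, specified by a hidden path model with rational parameters and any number of states, distinguish between two cases. (Yes) $P$ has a $w$-state hidden path model in some order. (No) Every order has width greater than $2^{w/311}$.

**Theorem 1** *For every fixed $w\ge4000$, the narrow path problem is NP-hard. Moreover, unless NP = RP, no randomized polynomial-time algorithm finds an order of width at most $2^{w/311}$ on every yes-instance.*

The reduction starts from a problem in the physical mapping of DNA, proved NP-complete by Bodlaender & de Fluiter (1996).

> The intervalizing problem: Given a graph $G$ properly colored with four colors, can closed intervals be assigned to its vertices so that adjacent vertices receive intersecting intervals and distinct vertices of the same color receive disjoint intervals?

Assume that $G$ has no isolated vertices, and let $E$ be its edge set. Given an order of $E$, the *span* of a vertex runs from its first incident edge to its last. Call the order *proper* if distinct vertices of the same color have disjoint spans.

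The graph $G$ is a yes-instance exactly when $E$ has a proper order. In one direction, the spans serve as intervals. In the other, choose for each edge a point common to the intervals of its ends, and sort the edges by these points.

I construct Boolean functions $f_h$ on variable sets $V_h$ by repeated substitution. On a yes-instance each round will add a constant number of states. On a no-instance each round will double the rank.

The set $V_0$ has two variables, and $f_0=1$ unless both are 1. The set $V_{h+1}$ contains, for each edge $e$, a *flag* variable $y_e$ and a copy $B_e$ of $V_h$. For a vertex $a$, let $W_a$ be the union of the blocks $B_e$ over the edges at $a$. A *rival* of $e$ is a vertex that is not an end of $e$ but has the color of one of its ends. If $a$ is a rival of $e$, then $W_a$ is disjoint from $B_e$.

Set $f_{h+1}=1$ exactly when the following conditions hold.

(i) Exactly one flag, say $y_e$, is 1.

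(ii) The function $f_h$ is 1 on $B_e$.

(iii) For every rival $a$ of $e$, at most one variable in $W_a$ is 1.

**Lemma 1** *If $E$ has a proper order, then in some order of $V_h$ the function $f_h$ is computed by a deterministic layered automaton with at most $310h+2$ states per layer, not counting a rejecting state.*

*Proof.* Two states suffice for $f_0$. For $f_{h+1}$, take the edges in a proper order. For each edge $e$, read $y_e$ and then read $B_e$ in the order given by induction. Call a vertex *open* during its span and *closed* afterwards. At most one vertex of each color is open at any time. The automaton has three phases.

Until it sees a flag equal to 1, it keeps for each color a register with a value in $\{0,1,2,\times\}$. The value $\times$ records that $W_a$ contains at least two ones for some closed vertex $a$ of that color. Otherwise the register counts, up to two, the ones read in $W_a$ for the open vertex $a$ of that color. This phase uses $4^4=256$ states.

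Suppose that it reads $y_e=1$. The open vertices in the two colors of $e$ are the ends of $e$, so no rival of $e$ is open. The automaton rejects if either of these two registers is $\times$. Otherwise it discards all four registers and runs the automaton for $f_h$ on $B_e$. The layer determines $e$, so nothing else needs to be stored.

If that computation accepts, the automaton enters the third phase. It stores the pair of colors of $e$ and, for each of them, a register in $\{0,1,*\}$. The value $*$ is kept while the end of $e$ of that color remains open. After that, the register counts the ones of the open rival. The automaton rejects if a count reaches two or another flag is 1. This phase uses $6\cdot3^2=54$ states.

The automaton accepts if it finishes in the third phase. It checks (i)–(iii) with at most $256+54=310$ more states per layer than the automaton for $f_h$. ∎

A *witness* for an order of $V_h$ consists of a prefix $Z$, distinct variables $u_0,\ldots,u_h\in Z$ and $v_0,\ldots,v_h\notin Z$, and a set $\Phi$ of $h$ further variables. It is required that setting $\Phi$ to 1 and all unlisted variables to 0 leaves

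$$f_h=\prod_{j=0}^h(1-u_jv_j).\tag{2}$$

A witness exhibits the $(h+1)$-fold Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ as a submatrix at $Z$. The rank of $f_h$ there is therefore at least $2^{h+1}$.

**Lemma 2** *If $E$ has no proper order, then every order of $V_h$ has a witness.*

*Proof.* The claim is clear for $h=0$. Consider an order of $V_{h+1}$. By induction, the order induced on each block $B_e$ has a witness. Let $Z_e$ be the shortest prefix of the whole order that meets $B_e$ in the prefix of this witness. The sets $Z_e$ are distinct and nested, and each contains some but not all of its block.

Order the edges by inclusion of the $Z_e$. This order is not proper, so two vertices of the same color have intersecting spans. They share no edge. Hence an edge $e$ at one of them lies strictly between two edges $e'$ and $e''$ at the other, which I call $a$. The vertex $a$ is a rival of $e$.

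Because $Z_{e'}\subset Z_e\subset Z_{e''}$, there are variables $u\in B_{e'}\cap Z_e$ and $v\in B_{e''}\setminus Z_e$. Both belong to $W_a$. Add the pair $(u,v)$ to the witness for $B_e$, and add $y_e$ to $\Phi$. With the unlisted variables set to 0, condition (iii) fails exactly when $u=v=1$. This gives (2) for $h+1$ at the prefix $Z_e$. ∎

*Proof of Theorem 1.* Let $\ell=\lfloor(w-3)/310\rfloor$. Then $310\ell+3\le w$ and $\ell+1>w/311$. The number $n=|V_\ell|$ is polynomial in $|E|$. Writing $|x|$ for the number of ones in $x$, define

$$P(x)=f_\ell(x)\,\eta^{|x|}/\Gamma,\qquad \eta=n^{-2},\tag{3}$$

where $\Gamma$ is the normalizing constant. The factor $\eta^{|x|}$ needs no additional states and changes no rank. By Lemmas 1 and 2, yes-instances go to yes-instances and no-instances go to no-instances.

It remains to write down a model for $P$ without knowing a proper order. A yes-instance has pathwidth at most three. That is, it has intervals in which adjacent vertices meet and no point is covered more than four times. Such intervals, with colors ignored, can be found in polynomial time if they exist (Bodlaender & Kloks, 1996). If they do not exist, replace $G$ by a four-cycle with two alternating colors, which is a no-instance of pathwidth two. Sorting the edges as before gives an order in which at most four vertices are open at once.

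In this order, an automaton for $f_{h+1}$ stores:

- the flagged edge, if one has been seen;
- the counts, capped at two, of the open vertices;
- the set of colors in which some closed vertex, other than an end of the flagged edge, has reached count two;
- inside the flagged block, the state of the automaton for $f_h$.

Each round multiplies the number of states by $O(|E|)$. Since $\ell$ is constant, a model for $P$ is computable in polynomial time.

Finally, exhaustive search decides in polynomial time whether a given order has a witness. An order of width at most $2^{w/311}$ has none, and by Lemma 2 an order with none certifies that $G$ is a yes-instance. An algorithm for finding narrow orders would thus solve the intervalizing problem with one-sided error. ∎

The automaton of Lemma 1 is deterministic, and the submatrix given by (2) is nonsingular over every field. The same gap at fixed width therefore holds for complete OBDDs and for ROABPs over any field. It also holds for learning from data.

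**Corollary 1** *Fix $w\ge4000$.*

*(a) Fix one of the three scores. Unless P = NP, no polynomial-time algorithm always returns, for a binary data set, a structure with at most $2^{w/311}$ states that scores at least as well as every $w$-state structure.*

*(b) Unless NP = RP, no algorithm running in time polynomial in $n$ and $1/\varepsilon$ learns $w$-state hidden path models of unknown order from samples, to $L_1$ error $\varepsilon$, with hidden path models of at most $2^{w/311}$ states.*

*Proof.* Small graphs can be handled by exhaustive search, so assume that $n$ is large. Some $x$ with $|x|=\ell$ has $f_\ell(x)=1$, and so $\eta^\ell\le\Gamma\le(1+\eta)^n\le2$.

The submatrix of $P$ given by a witness is

$$\frac{\eta^\ell}{\Gamma}\begin{pmatrix}1&\eta\\ \eta&0\end{pmatrix}^{\otimes(\ell+1)}.$$

Its least singular value is at least $\frac12\eta^\ell(\eta^2/2)^{\ell+1}\ge\delta$, where $\delta=n^{-7\ell-6}$. The corresponding submatrix of a model $Q$ with fewer than $2^{\ell+1}$ states is singular. Consequently,

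$$\|P-Q\|_1\ge\delta\quad\text{if the order of such a model } Q \text{ has a witness.}\tag{4}$$

For (b), sample from $P$ and run the learner with $\varepsilon=\delta/2$. On a yes-instance, a successful run returns an order with no witness.

For (a), let $t=16\ell+16$. For each $x$ with $f_\ell(x)=1$ and $|x|\le t$, put $n^{2(t-|x|)}$ copies of $x$ in the data set. This takes polynomial time, and $n^{2(t-\ell)}\le N\le2n^{2t}$.

The empirical distribution $\hat P$ is $P$ conditioned on $|x|\le t$. The assignments in a witness have at most $3\ell+2$ ones, so (4) also holds for $\hat P$. The discarded probability is

$$\theta\le n^{2\ell}\sum_{k>t}n^{-k}\le n^{-14\ell-16},$$

and $KL(\hat P\|P)=-\log(1-\theta)\le2\theta$.

On a yes-instance $P$ has $w$ states. By (1), the returned structure then contains a model $Q$ with

$$KL(\hat P\|Q)\le2\theta+\frac{2nw^2\log(N+1)}N<\frac{\delta^2}2.$$

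Pinsker's inequality gives $\|\hat P-Q\|_1<\delta$. Again the returned order has no witness, and this certifies a yes-instance. ∎

## 4. Finding Paths of Exponential Width

The *generating polynomial* of $P$ is $p(z)=\sum_xP(x)\prod_u z_u^{x_u}$. By *exact access* I mean the ability to evaluate $p$ at integer points. A hidden path model in any order provides exact access, so the next theorem applies to the inputs of Theorem 1.

**Theorem 2** *Fix $w\ge2$. Given exact access to a distribution on $\{0,1\}^V$ that has an order of width at most $w$, a randomized polynomial-time algorithm finds an order of width at most $2^{w-1}$ with probability at least $2/3$.*

The proof replaces rank by a quantity that lies between the rank and its logarithm. An order that is good for this quantity can be rearranged, without loss, into a form that dynamic programming can search.

The arguments apply to any nonzero multilinear polynomial $p$ over an infinite field $k$. For disjoint sets $S$ and $T$, let $r(S,T)$ be the rank over $k(z)$ of the matrix of partial derivatives

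$$(\partial_I\partial_Jp)_{I\subseteq S,\;J\subseteq T}.$$

This function is symmetric and increases with each argument. By Taylor's formula it is also the rank of the coefficient matrix of $p$ in $z_S$ and $z_T$, with the other variables treated as scalars. In particular, $r(S,V\setminus S)=r(S)$.

We have $r(S,T)\ge m$ exactly when $\det\big(p(a^i_S,b^j_T,c)\big)_{i,j\le m}$ is a nonzero polynomial in the assignments $a^i$, $b^j$ and $c$. For bounded $m$, evaluation at random integers tests this with exponentially small error (Schwartz, 1980). The algorithms use $p$ only through polynomially many such tests, and I assume below that all are answered correctly.

An *anchor* of $S$ is a subset $A\subseteq S$, nonempty unless $S$ is empty, such that $r(A,V\setminus S)=r(S)$.

Write $p=\sum_{j=1}^{r(S)}a_j(z_S)\,b_j(z_{V\setminus S})$, where each of the two families is linearly independent, and let $a$ be the vector of the $a_j$. The *tangent rank* $\tau(S)$ is the dimension over $k(z)$ of the span of $a$ and the vectors $\partial_ua$, $u\in S$.

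**Lemma 3**

*(a) $1\le\tau(S)\le r(S)\le2^{\tau(S)-1}$, and $S$ has an anchor with at most $r(S)$ elements.*

*(b) If $A$ is an anchor of $Y$, and $S,T\subseteq V\setminus Y$ are disjoint, then $r(Y\cup S,T)=r(A\cup S,T)$.*

*(c) $r(S\cap T)\le r(S)\,r(T)$ for all $S,T\subseteq V$.*

*Proof.* (a) The first two inequalities are immediate. Choose $A\subseteq S$ of size $\tau(S)-1$ so that $a$ and the $\partial_ua$, $u\in A$, span all the first derivatives of $a$. Let $L$ be the $k(z)$-span of the $2^{|A|}$ vectors $\partial_Ia$, $I\subseteq A$.

Since $a$ is multilinear, $L$ is closed under $\partial_u$ for $u\in A$. For any other $u$ we have $\partial_ua\in L$, and hence $\partial_u\partial_Ia=\partial_I\partial_ua\in L$. Thus $L$ is closed under all derivatives. By Taylor's formula it contains the coefficient vectors of $a$, so its dimension is $r(S)$. This proves the last inequality.

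The matrix $(\partial_Jb_j)$ has rank $r(S)$, so $r(A,V\setminus S)=\dim L$. Hence $A$ is an anchor, after adding one element if necessary.

(b) Use the decomposition of $p$ for $Y$. By the preceding paragraph, the vectors $\partial_Ia$, $I\subseteq A$, span the whole space. So each $I'\subseteq Y$ has an identity

$$\partial_{I'}p=\sum_{I\subseteq A}c_I(z_Y)\,\partial_Ip$$

with rational functions $c_I$. Derivatives in $S$ and $T$ do not affect these coefficients. Every row of the matrix for $(Y\cup S,T)$ is therefore a combination of rows of the matrix for $(A\cup S,T)$.

(c) This inequality is due to Cadney, Huber, Linden & Winter (2014), and the proof is short. Among the slices of the coefficient array obtained by fixing the indices outside $T$, choose a basis of $r(T)$ slices. View each as a matrix with rows indexed by $S\cap T$ and columns by $T\setminus S$. Each is a submatrix of the matrix for $S$, so has rank at most $r(S)$. Their columns together span all columns of the matrix for $S\cap T$. ∎

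Given an order and a set $X$, a *run* is a maximal stretch of the order that lies inside $X$ or outside $X$. Exchanging runs to bound their number is a technique from algorithms for graph width parameters (Bodlaender & Kloks, 1996; Bojańczyk & Pilipczuk, 2017). The next lemma shows that tangent rank has enough additivity to support it.

**Lemma 4** *Let $R_1\subset\cdots\subset R_n$ be the prefixes of a reference order of width at most $K$. If some order has width at most $w$, then some order of width at most $2^{w-1}$ has at most $g=2w(K^2+2K+2)$ runs with respect to every $R_i$.*

*Proof.* Translate the variables so that the matrices defining all the $\tau(S)$ attain their ranks at the origin. This is possible because $k$ is infinite, and it changes neither $r$ nor $\tau$. Now $\tau(S)$ is the dimension over $k$ of the span of $p$ and the $\partial_up$, $u\in S$, after setting $z_S=0$.

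Call an order *admissible* if $\tau\le w$ on all its prefixes. By Lemma 3(a), admissible orders exist and have width at most $2^{w-1}$. Number the variables by the reference order, and choose an admissible $\pi$ that minimizes the length

$$\sum_j|\pi(j+1)-\pi(j)|.$$

Fix $X=R_i$. Write $p=\phi^\top\psi$, where $\phi$ and $\psi$ are vectors of $K$ polynomials in $z_X$ and $z_{V\setminus X}$ respectively. For $S\subseteq X$ and $T\subseteq V\setminus X$, let a bar denote the substitution $z_{S\cup T}=0$, and put

$$\mathcal A=\operatorname{span}\{\bar\phi^\top\bar\psi,\ \overline{\partial_u\phi}^{\,\top}\bar\psi:u\in S\},\qquad
\mathcal B=\operatorname{span}\{\bar\phi^\top\bar\psi,\ \bar\phi^\top\overline{\partial_u\psi}:u\in T\}.$$

Then

$$\tau(S\cup T)=\dim\mathcal A+\dim\mathcal B-\dim(\mathcal A\cap\mathcal B).\tag{5}$$

Associate with $(S,T)$ three further spaces:

$$C=\{c\in k^K:\bar\phi^\top c=0\},\qquad D=\{c\in k^K:c^\top\bar\psi=0\},$$

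$$\mathcal M=\{M\in k^{K\times K}:\bar\phi^\top M\bar\psi\in\mathcal A\cap\mathcal B\}.$$

All three can only grow as $S$ and $T$ grow, because a polynomial identity survives setting more variables to zero.

These spaces control the terms of (5). For a vector $\alpha$ of polynomials in $z_X$, the product $\alpha^\top\bar\psi$ vanishes exactly when every coefficient vector of $\alpha$ lies in $D$. So $\dim\mathcal A$ depends only on $S$ and $D$. Likewise, $\dim\mathcal B$ depends only on $T$ and $C$.

For the last term, let $F$ and $H$ be the spans of the entries of $\bar\phi$ and $\bar\psi$. Then

$$\mathcal A\cap\mathcal B\subseteq(k[z_X]\otimes H)\cap(F\otimes k[z_{V\setminus X}])=F\otimes H.$$

The map $M\mapsto\bar\phi^\top M\bar\psi$ therefore takes $\mathcal M$ onto $\mathcal A\cap\mathcal B$. Its kernel has dimension $K^2-(K-\dim C)(K-\dim D)$. So the last term of (5) depends only on the triple $(C,D,\mathcal M)$.

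Along the prefixes of $\pi$, the triple changes at most $K^2+2K$ times. Mark every run during which it changes, and also the first and last runs.

Consider consecutive unmarked runs $U,U'$ preceded by the prefix $Z$. By monotonicity, the triple is constant on all sets between $Z$ and $Z\cup U\cup U'$. One of the runs lies in $X$ and the other outside it, so (5) gives

$$\tau(Z\cup I\cup J)=\tau(Z\cup I)+\tau(Z\cup J)-\tau(Z)\qquad(I\subseteq U,\ J\subseteq U').\tag{6}$$

Let the *gain* $\Delta$ of a run be the net change in $\tau$ across it. Suppose that $\Delta(U)\ge0\ge\Delta(U')$, and exchange the two runs. By (6), the new prefixes satisfy

$$\tau(Z\cup J)=\tau(Z\cup U\cup J)-\Delta(U)\le w,$$

$$\tau(Z\cup U'\cup I)=\tau(Z\cup I)+\Delta(U')\le w.$$

The new order is thus admissible.

It is also shorter. The three steps into, between and out of the two runs all crossed the point $i+\frac12$. Their total length was the sum of the distances of their six ends from that point. The exchange reconnects the same six ends, and two of the new steps stay on one side. This contradicts the choice of $\pi$.

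Hence, in a sequence of consecutive unmarked runs, a nonnegative gain is followed only by positive gains. Since $1\le\tau\le w$, such a sequence has at most $2w-1$ runs. There are at most $K^2+2K+2$ marked runs, which gives the bound $g$. ∎

*Proof of Theorem 2.* Put $W=2^{w-1}$. First suppose that a reference order of width at most $K=2^w$ is known. Let $\pi$ be the order provided by Lemma 4. It is used only in the analysis.

The algorithm sweeps through the reference order. At stage $i$ it holds *lists* $(Y_1,\ldots,Y_m)$, with $m\le g$, of nonempty ordered blocks that partition $R_i$. It starts from the empty list. It forms the successors of a list by using the next variable in every one of these ways: as a new block, at either end of a block, or to join two consecutive blocks.

Call a list *good* if its blocks, substituted one for one for the runs of $\pi$ inside $R_i$, give an order of width at most $W$. The empty list is good. Every good list has a good successor, which describes the same complete order.

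To keep the number of lists polynomial, the algorithm prunes them. A *profile* is a sequence $(B_0,A_1,B_1,\ldots,A_m,B_m)$ of disjoint sets of size at most $W^2$, with $A_j\subseteq R_i$ and $B_j\subseteq V\setminus R_i$. A list *fits* the profile if each $A_j$ is an anchor of $Y_j$ and

$$r(B_0\cup Y_1\cup\cdots\cup B_{j-1}\cup Y',\ \ Y''\cup B_j\cup\cdots\cup Y_m\cup B_m)\le W\tag{7}$$

for every $j$ and every division of $Y_j$ into an initial segment $Y'$ and a final segment $Y''$. These conditions need only bounded rank tests. For each profile, the algorithm keeps one successor that fits it, if there is one.

I claim that a good list survives. The blocks of a good list, and the runs of $\pi$ outside $R_i$, are intervals in an order of width at most $W$. By Lemma 3(c) and (a), they have anchors of size at most $W^2$. These anchors form a profile that the list fits, with $B_0$ or $B_m$ possibly empty.

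Substitute into $\pi$ any other list that fits this profile. There are two kinds of cuts.

- A cut through a block leaves every outside run whole. By Lemma 3(b), its rank is the left side of (7).
- A cut through an outside run leaves every block whole. By Lemma 3(b), the blocks can be replaced by the $A_j$, so its rank is the same as for the original good list.

The list that is kept is therefore good. At stage $n$, a good list is a single block that orders $V$ with width at most $W$, and the algorithm recognizes it by rank tests. There are $n^{O(gW^2)}$ profiles, so the sweep takes polynomial time.

The reference order is obtained by iterative compression (Reed, Smith & Vetta, 2004). For $j=1,\ldots,n$, regard $p$ as a polynomial in its first $j$ variables over the field $\mathbb Q(z_{j+1},\ldots,z_n)$. By monotonicity of $r(S,T)$, it has an order of width at most $w$.

Append variable $j$ to the order found for the first $j-1$ variables. At an old prefix, this replaces a coefficient matrix $M_0+z_jM_1$ of rank at most $W$ by $(M_0\ \ M_1)$. Both $M_0$ and $M_0+M_1$ have rank at most $W$, so the extended order has width at most $2W=K$. One sweep brings the width back to at most $W$. The total running time is $n^{2^{O(w)}}$. ∎

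## 5. Finding Trees of Polynomial Width

The exponential loss disappears if the output may be a tree. I have not tried to optimize the exponent in the following bound. The top-down splitting in its proof follows the pattern of algorithms for branch-width (Oum & Seymour, 2006).

**Theorem 3** *Under the hypotheses of Theorem 2, a randomized polynomial-time algorithm finds a tree of width at most $w^3$ with probability at least $2/3$.*

*Proof.* Put $m=2w^2+5$. A *split* of a set $X$ is a partition $(C_1,\ldots,C_m)$ of $X$, with at least two nonempty parts, such that

$$r(C_j)\le w^2\quad\text{and}\quad r(C_1\cup\cdots\cup C_j)\le w^3\qquad\text{for all } j.$$

I first show that every $X$ with $|X|\ge2$ and $r(X)\le w^2$ has a split. Take an anchor $B$ of $V\setminus X$ of size at most $w^2$. In an order of width at most $w$, mark the elements of $B$ and two elements of $X$. The marked singletons and the stretches of unmarked variables divide the order into at most $m$ intervals. Let the $C_j$ be their intersections with $X$, padded with empty sets.

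Each initial union of parts is the intersection of $X$ with a prefix, and has rank at most $w^3$ by Lemma 3(c). A singleton has rank at most 2. An unmarked interval $Y$ avoids $B$, so Lemma 3(b) and (c) give

$$r(X\cap Y)=r\big(X\cap Y,\ (X\setminus Y)\cup B\big)\le r(Y)\le w^2.$$

To find a split, sweep through the order from Theorem 2, with prefixes $R_i$. At stage $i$, keep partitions $(Y_1,\ldots,Y_m)$ of $X\cap R_i$, formed by adding each new variable of $X$ to each part in turn. For every tuple $(A_1,\ldots,A_m)$ of sets of size at most $w^22^{w-1}$, retain one partition whose parts have these anchors, if there is one.

Call a partition good if the sets $Y_j\cup(C_j\setminus R_i)$ form a split. The empty partition is good, and a good partition has a good successor. Its parts have rank at most $w^22^{w-1}$ by Lemma 3(c), so they have anchors of the permitted size. By Lemma 3(b), replacing it by a partition with the same anchors preserves the rank of every union of completed parts. The same parts are nonempty. A good partition therefore survives each stage, and the last stage contains a split.

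Starting from $X=V$, find a split, join its nonempty parts one after another, and recurse on each part with more than one element. Fewer than $n$ splits are needed. Every node of the resulting tree has rank at most $w^3$. ∎

## 6. Conclusion

For a fixed number $w$ of hidden states and exact access to the distribution, insisting on a path raises the width attainable in polynomial time from polynomial in $w$ to $2^{\Theta(w)}$, unless NP = RP. This happens even though the distribution is itself a hidden path model. The graph problem behind the reduction shows the same contrast, since its tree version, triangulating a colored graph, is polynomial for any fixed number of colors (McMorris, Warnow & Wimer, 1994).

Several questions remain. The constant in the exponent lies between $1/311$ and $1$. The algorithms bound rank, and do not guarantee a model with nonnegative parameters. They also rely on exact values, and I have not shown that they tolerate sampling error.
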